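# Recovering Linear Causal Effects from Selection Bias and Confounding without External Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step regression of Hafer and Marx corrects a causal effect for selection bias with the help of a second, unbiased sample. We ask when that sample is needed if the model is linear and its errors are not Gaussian. For arbitrary patterns of hidden confounders and an unknown selection function of observed variables, we give a complete graphical answer. An effect is recoverable exactly when it is identifiable without selection and no node after the treatment on a causal path lies in a district that, together with its observed parents, consists of parents of the selection node. We prove this whenever the true error densities are Gaussian densities times non-constant polynomials, while competing models may have arbitrary error densities. We deduce it for generic errors of finite variance and Fisher information. Hidden confounders can help: the effect in the loan example of Hafer and Marx needs no external data, but does need them once its confounder is removed. For that example we give a root-$n$ consistent two-step regression that uses only the selected sample.

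**Keywords:** Causal Inference, Selection Bias, Non-Gaussianity, Regression

## 1 Introduction

Selection bias is usually repaired with information from outside the selected sample. Hafer and Marx (2025) regress a target $Y$ on a treatment $X$ and proxies $Z=Z^+\cup Z^-$ in a selected dataset $\mathcal S$. Here $Z^-$ are the proxies that descend from $X$. An unbiased dataset $\mathcal D$ then tells them how $Z^-$ responds to $X$. They list the need for $\mathcal D$ as a main limitation of this two-step regression (TSR).

Their running example concerns the effect of income $X$ on loan default $Y$. Job type $Z^+$ affects income, and income affects default both directly and through spending $Z^-$. Unobserved financial literacy $U$ affects $Z^+$, $Z^-$ and $Y$. A loan is issued ($S=1$) depending on $X$ and $Z^-$.

With Gaussian errors, as in their simulations, $\mathcal S$ alone does not determine the effect. This turns out to be an exceptional case. With non-Gaussian errors, the confounder bends the first-step regression, and the direction in which that regression stays straight is the response of $Z^-$ to $X$. This observation leads to our question: *for which graphs is the external sample unnecessary?* Our contributions are as follows.

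- We determine exactly what selected data reveal about the coefficients of a linear model with hidden confounders (Theorem 1).
- We derive a necessary and sufficient graphical criterion for recovering a causal effect (Theorem 2, Corollary 1). Selection may depend on the target, and no backdoor set is required.
- We show that in many graphs, including the loan example, the population means of the parents of $S$ suffice to recover the whole population distribution (Corollary 2).
- We construct a root-$n$ consistent estimator whose two steps both use $\mathcal S$ (Theorem 3).

## 2 Related Work

Nonparametric recoverability is studied by Bareinboim et al. (2014) and Correa et al. (2019), and identification from ancestral graphs under selection by Chen and Mooij (2026). Boeken et al. (2023) and Hafer and Marx (2025) provide regression estimators that rely on external data.

More can be recovered under distributional restrictions. Cai and Kuroki (2008) give sufficient covariance-based criteria for linear models. Evans and Didelez (2015) obtain generic recovery in discrete models, and Qiu et al. (2026) give distribution-level conditions for average treatment effects. The closest work with selection is Zhang et al. (2016), who exploit non-Gaussianity for a cause and an effect under outcome-dependent selection, without hidden confounders.

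Without selection, linear non-Gaussian models with hidden variables are well understood (Hoyer et al., 2008; Salehkaleybar et al., 2020). Tramontano et al. (2024) characterize the identifiable effects for a known graph. These results rest on the uniqueness of the mixing matrix in independent component analysis (Kagan et al., 1973; Eriksson and Koivunen, 2004). Selection destroys the independence that this uniqueness theorem needs. Our main technical result, Proposition 1, replaces it: the mixing directions remain unique after the density is multiplied by an unknown function of all coordinates but one. We know of no earlier complete criterion for linear non-Gaussian models with both hidden confounders and an unrestricted selection function.

## 3 Recoverability without External Data

We fix the model in Section 3.1, describe what selected data determine in Section 3.2, and state the criterion in Section 3.3. Full proofs are in Appendix A.

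### 3.1 Preliminaries and Notation

Let $\mathcal G_s$ be a known DAG on observed variables $V=(V_1,\dots,V_d)$, listed in topological order, hidden variables $U$, and a selection node $S$. As in the canonical form of Hoyer et al. (2008), each hidden variable has no parents and at least two observed children. The node $S$ has no children, and its parent set $R$ is observed.

**Assumption 1.** *The data satisfy*
$$V=\Lambda V+\Gamma U+\varepsilon,\qquad P(S=1\mid V,U)=\pi(V_R),$$
*where $\Lambda$ and $\Gamma$ vanish off the edges of $\mathcal G_s$ and $\pi$ is any measurable function with values in $(0,1]$. The entries of $\varepsilon$ and $U$, called sources, are independent and have Lebesgue densities.*

A *model* $M$ consists of the coefficients $(\Lambda,\Gamma)$ and the source densities. We write $p$ for its density of $V$ and put $B=I-\Lambda$. For distinct observed nodes $X$ and $Y$, the causal effect is $\tau=(B^{-1})_{YX}$. When the means exist,
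$$E[Y\mid do(X=x)]=E[Y]+\tau\,(x-E[X]).\tag{1}$$

**Definition 1.** Two models $M,\tilde M$ are *indistinguishable* if there are selection functions $\pi,\tilde\pi$ under which they have the same $P(V\mid S=1)$. The effect is *s-recoverable at $M$* if every model indistinguishable from $M$ has the same effect.

Equivalently, $\tilde p=wp$ for a positive function $w$ of $v_R$. Given such a $w$, one can take $\pi=\min(1,w)$ and $\tilde\pi=\min(1,1/w)$. The source densities of $\tilde M$ are unrestricted.

**Definition 2.** A *Hermite density* with scale $s>0$ has the form $r(t)\exp\{-(t-\mu)^2/(2s^2)\}$, where $r$ is a non-constant, nonnegative polynomial of any degree.

These densities, familiar from Gallant and Nychka (1987), are $L^1$-dense among all densities.

### 3.2 What the Selected Data Determine

Join two observed nodes if they share a hidden parent. The connected components, including singletons, are the *districts*.

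**Definition 3.** A district is *concealed* if its nodes and all their observed parents belong to $R$. Otherwise it is *exposed*. Nodes and sources inherit the status of their district.

Let $C$ and $N$ be the sets of concealed and exposed nodes. If $f_D$ is the density of $(\varepsilon+\Gamma U)_D$ for a district $D$, then
$$p(v)=\prod_D f_D\big((Bv)_D\big)=p_C(v)\,p_N(v),$$
where $p_C$ and $p_N$ collect the concealed and exposed factors. The factor $p_C$ depends only on $v_R$, so it can be absorbed into the selection function. Solving the exposed equations gives
$$V_N=\Pi V_C+A\zeta,\qquad \Pi=-B_{NN}^{-1}B_{NC},\qquad A=B_{NN}^{-1}[I,\Gamma_N].\tag{2}$$
Here $\zeta$ lists the exposed sources and $\Gamma_N$ is the exposed block of $\Gamma$.

**Theorem 1.** *Fix Hermite densities for the sources of $M$. For almost all $(\Lambda,\Gamma)$ the following holds. Coefficients $(\tilde\Lambda,\tilde\Gamma)$ belong to some model indistinguishable from $M$ if and only if $\tilde\Pi=\Pi$ and $\tilde A$ equals $A$ up to permuting and rescaling columns.*

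Thus the concealed equations are lost entirely, while the exposed equations are no more ambiguous than they would be without selection. One variable outside $R$ suffices for a whole district, however large.

***Proof Sketch:*** *The ratio $\tilde p/p$ is constant along some direction, so one linear statistic has a Hermite density under $\tilde M$. This forces every competing source that enters the statistic to be Gaussian or Hermite. A harmonic oscillator equation then turns $\tilde p=wp$ into a polynomial identity. Its three highest homogeneous parts determine $A$ and $\Pi$.*

### 3.3 A Complete Criterion

We say that a hidden parent of $X$ *mimics* $X$ if each of its other children is a child of $X$ and of every parent of $X$, observed or hidden.

**Theorem 2.** *Fix Hermite source densities. For almost all coefficients, $\tau$ is s-recoverable if and only if*

1. *no node other than $X$ on a directed path from $X$ to $Y$ is concealed, and*
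2. *no hidden variable that mimics $X$ has a directed path to $Y$ avoiding $X$.*

*If either condition fails, then for almost all coefficients $\tau$ is not s-recoverable for any choice of almost everywhere positive source densities.*

For $R=\emptyset$ only condition 2 remains. That is the identification problem solved by Tramontano et al. (2024), and we claim no novelty for it. Condition 1 is therefore the entire cost of selection.

The criterion extends from Hermite densities to generic ones. Let $\mathcal F_c$ be the set of densities whose second moment and Fisher information sum to at most $c$, with the $L^1$ metric. Let $\mathcal M_c$ be the complete metric space of models with all source densities in $\mathcal F_c$.

**Corollary 1.** *Restrict Definition 1 to models whose sources have finite variance and finite Fisher information, and let $c>2$. If both conditions of Theorem 2 hold, then $\tau$ is s-recoverable on a dense $G_\delta$ subset of $\mathcal M_c$. Otherwise it fails to be s-recoverable on a dense $G_\delta$ subset.*

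The intercept in (1) is a separate matter. Tilting $p$ by $e^{t^\top v_R}$ preserves the independence of the sources and changes their means. When nothing is concealed, this is the only ambiguity in $p$.

**Corollary 2.** *In the setting of Theorem 1, suppose no node is concealed. Then $P(V\mid S=1)$ and $E[V_R]$ determine $P(V)$. Under condition 2 they also determine $E[Y\mid do(X=x)]$ for all $x$.*

***Remark:*** *Selection by a hard threshold makes $\pi$ vanish on part of its domain. For Hermite sources, the sufficiency part of Theorem 2 still holds whenever $P(S=1)>0$, provided that $\tilde p_N$ is real analytic in the competing models. See the end of Appendix A.3.*

## 4 A Two-Step Regression on the Selected Sample

We return to the variables of Hafer and Marx and put $m(x,z)=E[Y\mid X=x,Z=z,S=1]$. This section needs neither Hermite densities nor a selection probability that is positive everywhere.

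**Assumption 2.**

1. *$S\perp\!\!\!\perp Y\mid\{X,Z\}$.*
2. *There is a vector $\gamma$ with $(Z^--\gamma X,\;Y-\tau X)\perp\!\!\!\perp X\mid Z^+$.*
3. *On some bounded open box $\mathcal Q$, the density of $(X,Z)$ given $S=1$ is bounded away from zero and $Var[Y\mid X,Z]$ is bounded. Moreover, $m$ lies in the Sobolev space $H^s(\mathcal Q)$ for some $s>\dim(\mathcal Q)/2$.*
4. *No nontrivial linear combination of the entries of $\nabla_{z^-}m$ is constant on $\mathcal Q$.*

Part 1 is the missingness assumption of TSR. Part 2 holds in a linear model when $Z^+$ blocks all backdoor paths from $X$ to $Z^-$ and $Y$. Part 4 concerns only the distribution of the selected data.

Parts 1 and 2 give $m(x,z)=\tau x+h(z^+,z^--\gamma x)$ on $\mathcal Q$, where $h$ is the regression of $Y-\tau X$ on $(Z^+,Z^--\gamma X)$. Hence
$$\partial_x m=\tau-\gamma^\top\nabla_{z^-}m.\tag{3}$$
The causal effect is thus the *intercept* in a regression of one slope of $m$ on the others.

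Choose smooth probability densities $\chi_1,\chi_2,\dots$ with compact support in $\mathcal Q$ and dense span in $L^2(\mathcal Q)$. Given $n$ independent selected observations, we proceed as follows.

1. Let $\hat m$ minimize $\sum_{(X_i,Z_i)\in\mathcal Q}(Y_i-f(X_i,Z_i))^2+\|f\|_{H^s}^2$.
2. Regress $\int\chi_l\,\partial_x\hat m$ on $\int\chi_l\,\nabla_{z^-}\hat m$ by OLS over $l=1,\dots,k$. Let $\hat\tau$ be the intercept.

**Theorem 3.** *Under Assumption 2, $\hat\tau-\tau=O_P(n^{-1/2})$ for every sufficiently large fixed $k$. In the loan graph with scalar proxies, Hermite sources and nonzero coefficients, Assumption 2 holds whenever $\pi$ is bounded away from zero on some open set.*

Identification through nonlinearity in two-step models appears in Escanciano et al. (2016), and averaged slopes go back to Härdle and Stoker (1989). Our analysis of the first step follows the ridge regression argument used by Mou et al. (2023).

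## 5 Examples

The table applies Theorem 2. The labels (a)–(d) refer to Figure 2 of Hafer and Marx, and (d) is the loan graph.

| Graph | Parents of $S$ | Concealed nodes | $\tau$ s-recoverable |
|---|---|---|---|
| (a), (c): $X\to Y\leftarrow Z^+$, possibly $Z^+\to X$ | $X,Z^+$ | $X,Z^+$ | yes |
| (b): $X\to Y$, $X\to Z^-\to Y$ | $X,Z^-$ | $X,Z^-$ | no |
| (b) with $Z^-\leftarrow U\to Y$ added | $X,Z^-$ | $X$ | yes |
| (d) | $X,Z^-$ | none | yes |
| (d) with $U$ removed | $X,Z^-$ | $Z^-$ | no |
| $I\to X\to Y$, $X\leftarrow U\to Y$ | $X,Y$ | none | yes |

Adding a confounder can make an effect recoverable because it merges a concealed district with an exposed one. This is consistent with the smaller model being a special case, since that model occupies a null set of coefficients. In the last row, selection depends directly on both treatment and target, and the two are confounded. By Corollary 2, two external means then recover all of (1), as they do in graph (d).

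Non-Gaussianity is essential in graph (d). Take Gaussian sources and generic coefficients, and multiply $p$ by $\exp(t\,xz^-)$ for small $t\neq0$. The new law is again a model on the same graph. To see this, define $\varepsilon_X$ by regressing $X$ on $Z^+$, keep the coefficient of $Z^-\to Y$, and choose those of $X\to Z^-$ and $X\to Y$ so that the other errors are uncorrelated with $\varepsilon_X$. The covariance of those three errors changes only slightly, so it keeps a one-factor representation.

Now $\tau=\beta_X+\beta_{Z^-}\gamma$, where $\beta$ comes from regressing $Y$ on $(X,Z)$. The reweighting preserves $\beta$ and changes $\gamma$, so it changes $\tau$.

## 6 Conclusion

In linear models with generic non-Gaussian errors, selection hides exactly the equations of districts that lie, with their observed parents, among the parents of the selection node. This yields a complete criterion for when a causal effect requires external data. In the loan example the effect requires none, and the full curve $E[Y\mid do(X)]$ requires two means.

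**Limitations and Future Work:** We assumed a known graph and observed parents of $S$. Sufficiency is proved for Hermite densities and for Baire-generic densities. We do not know whether it holds for every non-Gaussian law. The estimator covers only the setting of Assumption 2, and its second step becomes ill-conditioned as $m$ approaches a linear function. We have not studied its finite-sample performance.

## Appendix A Theoretical Details

We write $\partial_a$ for the derivative along $a$ and $\phi$ for the standard normal density. In A.1 and A.2 the letters $x,y,z$ denote auxiliary coordinates.

### A.1 Two Lemmas

**Lemma 1.** *Let $g$ be a probability density on a Euclidean space, and let $W$ be a constant plus a sum of squares of affine functions. Suppose that*
$$\sum_j n_j(\partial_{\alpha_j}+\rho_j)^2g=Wg$$
*as distributions, where $n_j>0$ and $\rho_j\in\mathbb R$. Then $g=c\,e^{-Q}$, where $Q$ is a polynomial of degree at most two and the function $c$ is constant along every $\alpha_j$.*

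*Proof.* There is nothing to prove if all $\alpha_j$ vanish. Otherwise choose coordinates $(x,x^\circ)$, with $x$ along the span of the $\alpha_j$, in which the operator is $\Delta_x+2\beta^\top\nabla_x$ plus a constant. After rotating $x$,
$$W=\sum_i\nu_i^2\big(x_i-\mu_i(x^\circ)\big)^2+W^\circ(x^\circ),$$
with $\nu_i\ge0$ and $\mu_i$ affine.

For almost every $x^\circ$, the section $g(\cdot,x^\circ)$ is integrable and solves the equation in $x$. Fix such a section that is not zero. Then $u=e^{\beta^\top x}g$ satisfies
$$\Big(-\Delta_x+\sum_i\nu_i^2(x_i-\mu_i)^2\Big)u=\lambda u$$
for some real $\lambda$.

Split $x=(x',x'')$ according to whether $\nu_i>0$ or $\nu_i=0$. The harmonic oscillator in $x'$ has eigenfunctions $h_k$ with eigenvalues $\lambda_k$. The lowest eigenvalue $\lambda_0$ is simple, $h_0$ is Gaussian, and the ratios $h_k/h_0$ span the polynomials.

If $x''$ is present, then $\int h_0(x')e^{\beta'^\top x'}g\,dx'$ is a nonzero integrable solution of a nontrivial constant-coefficient equation in $x''$. Its Fourier transform is continuous and vanishes off the zero set of a nonzero polynomial, which is impossible. Hence $x=x'$.

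Testing against $h_k$ now gives $(\lambda_k-\lambda)\int h_ku=0$. Since $\int h_0u>0$, we have $\lambda=\lambda_0$, and $\int h_ku=0$ for $k\ne0$. So $h_0u$ has the moments of a multiple of $h_0^2$. A Gaussian law is determined by its moments, and therefore $u\propto h_0=\exp\{-\sum_i\nu_i(x_i-\mu_i)^2/2\}$. ∎

The relations in the next lemma resemble the first locus equations of Chalykh et al. (1999).

**Lemma 2.** *Let $\ell_1,\dots,\ell_m$ be distinct linear forms with $\ell_j(b)=1$ for some vector $b$, and let $n_j>0$. Let $F$ be a symmetric bilinear form on their span, write $F_{ij}=F(\ell_i,\ell_j)$, and suppose that*
$$\sum_{i<j}\frac{n_in_jF_{ij}}{\ell_i\ell_j}\equiv0.\tag{4}$$
*If the kernel of $F$ contains $\sum_j\omega_j\ell_j$ with all $\omega_j>0$, then $F=0$.*

*Proof.* Regard the $\ell_j$ as points of an affine space. Multiply (4) by $\ell_j$ and restrict to $\ell_j=0$. This gives $\sum_{i\ne j}n_iF_{ij}/(\ell_i-\ell_j)=0$ on that hyperplane, and hence identically, because the sum is constant along $b$.

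Reciprocals of pairwise non-proportional forms are linearly independent. So if $\ell_i=\ell+t_iu$, $i\in I$, are the points on one line, then
$$\sum_{i\in I\setminus\{j\}}\frac{n_iF_{ij}}{t_i-t_j}=0\qquad\text{for all }j\in I.\tag{5}$$
Conversely, by partial fractions, (5) implies (4) with the sum restricted to $I$.

Partition the indices into $J_+,J_-,J_0$ by the sign of $F_{jj}$. If $j\in J_0$, then $F_{ij}=(t_i-t_j)F(u,\ell_j)$ on each line through $\ell_j$, and (5) forces $F_{ij}=0$. These points lie in the kernel of $F$, and deleting them preserves (4) and (5).

After this deletion, suppose a line carries points of both signs. Then $F$ is indefinite on the plane they span, so this plane has a basis $\ell',u'$ with $F(\ell',\ell')=F(u',u')=0$. Each point on the line is a nonzero multiple of $\ell'+t_iu'$, with distinct $t_i\neq0$. The restricted identity (4) is unchanged by rescaling the forms, so (5) holds in this parametrization too. It reads
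$$\sum_{i\in I\setminus\{j\}}n_i\,\frac{t_i^2-t_j^2}{(t_i-t_j)^2}=0.$$
Taking $|t_j|$ maximal shows that $t_i=-t_j$ for all $i\ne j$. So the line has exactly two points, and they are $F$-orthogonal. Consequently $J_+$ is orthogonal to $J_-$. Summing over lines shows that (4) holds for each of these two sets separately.

Next, $F$ is positive definite on the span of the forms in $J_+$. Choose a basis among these forms, and let $\xi$ have nonzero coordinates $\xi_k$ in it. On the orthant $\{\xi_k\ell_k(v)>0\text{ for all }k\}$ of the dual space, the function
$$\sum_{j\in J_+}n_j\log|\ell_j(v)|-\xi(v)$$
attains its maximum. At a maximizer, $\xi=\sum_{j\in J_+}y_j\ell_j$ with $y_j=n_j/\ell_j(v)$. By (4),
$$F(\xi,\xi)=\sum_{j\in J_+}F_{jj}y_j^2\ge c\|\xi\|^2$$
for some $c>0$ independent of $\xi$. This extends to all $\xi$ by continuity. In the same way, $F$ is negative definite on the span of the forms in $J_-$.

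Finally, put $\xi_\pm=\sum_{j\in J_\pm}\omega_j\ell_j$. Pairing the given kernel vector with $\xi_\pm$ gives $F(\xi_\pm,\xi_\pm)=0$, so $\xi_\pm=0$. But $\xi_\pm(b)>0$ unless $J_\pm$ is empty. Hence every index lies in $J_0$, and $F=0$. ∎

### A.2 Uniqueness of the Mixing Directions

A Hermite density is proportional to $H(d/dt)$ applied to the $\mathcal N(\mu,s^2)$ density, where $H$ is a monic real polynomial of degree at least two. We call this normal law its *reference*.

**Proposition 1.** *Let $p$ and $\tilde p$ be the densities of*
$$\sum_{j=1}^ma_j\zeta_j+G\qquad\text{and}\qquad\sum_{j=1}^m\tilde a_j\tilde\zeta_j+\tilde G,$$
*where the terms of each sum are independent and $G,\tilde G$ are possibly degenerate Gaussian vectors. Assume the following.*

- *The $\zeta_j$ have Hermite densities with scales $s_j$, and the $\tilde\zeta_j$ have arbitrary densities.*
- *The $a_j$ are pairwise non-proportional, and every $\tilde a_j$ lies in their span.*
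- *The matrix $\Sigma=\sum_js_j^2a_ja_j^\top+Cov[G]$ has an inverse $K$.*
- *Some vector $b$ satisfies $Cov[G]Kb=0$ and $b^\top Ka_j\neq0$ for all $j$.*
- *We have $\tilde p=wp$, where $w\ge0$ is constant along $b$.*

*Then the $\tilde\zeta_j$ have Hermite densities, and the corresponding matrix $\tilde\Sigma$ has an inverse $\tilde K$. After permuting and rescaling, $\tilde a_j=a_j$ and $\tilde Ka_j=Ka_j$ for all $j$. Moreover, $w$ is proportional to a ratio of normal densities with covariances $\tilde\Sigma$ and $\Sigma$.*

*Proof.* Translate both laws so that replacing each $\zeta_j$ by its reference gives $\mathcal N(0,\Sigma)$. Rescale $b$ and the sources so that $b^\top Kb=b^\top Ka_j=1$. Use the coordinates $y=b^\top Kv$ and $z=v-yb$, and put $\alpha_j=a_j-b$. Then $w=w(z)$, and the $\mathcal N(0,\Sigma)$ density is $\phi(y)g(z)$ with $g$ Gaussian.

Let $H_j$ be the polynomial of $\zeta_j$, let $n_j$ be its degree, and put $n=\sum_j n_j$. Define operators $L_k$ by $\prod_jH_j(x+\partial_{\alpha_j})=\sum_{k=0}^nx^{n-k}L_k$. Then
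$$p\propto\prod_jH_j(\partial_{a_j})(\phi g)=\sum_{k=0}^n\phi^{(n-k)}(y)\,q_k(z)\,g(z),\tag{6}$$
where $q_k=L_kg/g$ is a polynomial and $q_0=1$.

**Step 1: the competing sources that enter $y$.** By (6) and equivalence of norms in finite dimension, each $q_kwg$ is integrable. The characteristic function of $(y,z)$ under $\tilde p$ therefore has the form
$$e^{-t^2/2}\,\Phi_\xi(t),\tag{7}$$
where $t,\xi$ are dual to $y,z$, each $\Phi_\xi$ is a polynomial, and $\deg\Phi_0=n$.

We use the Lévy–Raikov theorem: if a product of characteristic functions extends to an entire function of order at most two, then so does each factor (Lukacs, 1970, Section 8.1). Apply it to (7) at $\xi=0$. If $b^\top K\tilde a_j\ne0$, the characteristic function of $\tilde\zeta_j$ is entire of order at most two and has finitely many zeros.

By Hadamard's factorization theorem, the moment generating function of such a source is a real polynomial times the exponential of a real quadratic. The quadratic coefficient is positive, because the characteristic function tends to zero. Hence $\tilde\zeta_j$ is Gaussian or Hermite.

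Let $J$ index the Hermite sources with $b^\top K\tilde a_j\ne0$. Rescale them so that $b^\top K\tilde a_j=1$, and define $\tilde\alpha_j,\tilde H_j,\tilde n_j$ as above. Let $P_0$ be the law obtained by replacing these sources with their references, so that
$$\tilde p\propto\prod_{j\in J}\tilde H_j(\partial_{\tilde a_j})P_0.$$
Under $P_0$, every source entering $y$ is Gaussian. Its characteristic function thus satisfies
$$\hat P_0(t,\xi)=e^{-\sigma^2t^2/2+t\eta(\xi)}\hat P_0(0,\xi),$$
with $\eta$ a complex affine function.

Compare this with (7) for $\xi$ near zero, where $\hat P_0(0,\xi)\ne0$. The exponential of a non-constant polynomial is not rational. Therefore $\sigma=1$, $\eta=0$ and $\sum_{j\in J}\tilde n_j=n$. So $P_0=\phi\otimes\tilde g$ for some probability law $\tilde g$.

Define $\tilde L_k$ like $L_k$. Matching the coefficients of $\phi^{(n-k)}$ in $\tilde p=wp$, first for $k=0$, gives
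$$\tilde g\propto wg,\qquad \tilde L_k\tilde g=q_k\tilde g\quad(0\le k\le n).\tag{8}$$

**Step 2: the form of $\tilde g$.** Write
$$H_j(x)=(x+\rho_j)^{n_j}+\kappa_j(x+\rho_j)^{n_j-2}+\cdots,\qquad T_j=\partial_{\alpha_j}+\rho_j,$$
and likewise with tildes. Newton's identities give
$$L_1=\sum_jn_jT_j,\qquad L_1^2-2L_2=\sum_jn_jT_j^2+\text{const}.$$
The functions $\lambda_j=T_jg/g$ are affine. Applying the two operators to $g$ shows that $q_1$ is affine and that $q_1^2-2q_2=\sum_jn_j\lambda_j^2+\text{const}$.

By (8), $\tilde L_1^2\tilde g=\tilde L_1(q_1\tilde g)=(q_1^2+\text{const})\tilde g$. Using (8) for $k=2$ as well, we obtain
$$\sum_{j\in J}\tilde n_j\tilde T_j^2\,\tilde g=\Big(\sum_jn_j\lambda_j^2+\text{const}\Big)\tilde g.$$
Lemma 1 now gives $\phi\tilde g=c\,e^{-\tilde Q}$. Here $\tilde Q$ is $y^2/2$ plus a polynomial in $z$ of degree at most two, and $c$ is constant along $\tilde a_j$ for every $j\in J$.

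**Step 3: a polynomial identity.** Put $Q=v^\top Kv/2$. By (6) and (8),
$$e^{\tilde Q}\prod_{j\in J}\tilde H_j(\partial_{\tilde a_j})e^{-\tilde Q}=e^{Q}\prod_{j=1}^mH_j(\partial_{a_j})e^{-Q}\tag{9}$$
on a set of positive measure. Both sides are polynomials, so they agree everywhere.

Let $\ell_j$ and $\tilde\ell_j$ be the linear parts of $\partial_{a_j}Q$ and $\partial_{\tilde a_j}\tilde Q$. All of them take the value one at $b$. The terms of degree $n$ in (9) give
$$\prod_{j\in J}\tilde\ell_j^{\,\tilde n_j}=\prod_{j=1}^m\ell_j^{\,n_j}.$$
The $\ell_j$ are distinct and $|J|\le m$. So $|J|=m$, and after relabelling $\tilde\ell_j=\ell_j$ and $\tilde n_j=n_j$.

All competing sources are therefore Hermite, and $P_0$ is Gaussian with density $\phi\tilde g$. This proves that $\tilde\Sigma$ is invertible and, by (8), proves the claim about $w$. Identifying forms with vectors, we also have
$$\ell_j=Ka_j=\tilde K\tilde a_j,\qquad Kb=\tilde Kb.\tag{10}$$

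Put $\theta_j=\rho_j-\partial_{a_j}Q$. Since $e^Q(\partial_{a_j}+\rho_j)e^{-Q}=\partial_{a_j}+\theta_j$ as operators, the product rule shows that the right side of (9) equals
$$\prod_j\theta_j^{n_j}\Big(1-\sum_{i<j}\frac{n_in_j\,\ell_i^\top\Sigma\ell_j}{\theta_i\theta_j}+\sum_j\frac{\kappa_j'}{\theta_j^2}\Big)$$
up to terms of degree at most $n-3$, for some constants $\kappa_j'$. The left side has the same form with tildes.

Comparing degree $n-1$ gives $\sum_jn_j(\tilde\theta_j(0)-\theta_j(0))/\ell_j=0$, so $\tilde\theta_j=\theta_j$. Comparing degree $n-2$ then gives
$$\sum_{i<j}\frac{n_in_j\,\ell_i^\top(\tilde\Sigma-\Sigma)\ell_j}{\ell_i\ell_j}=\sum_j\frac{\tilde\kappa_j'-\kappa_j'}{\ell_j^2}.$$
The left side has no double poles, so the right side vanishes. This is (4) for the form $F=\tilde\Sigma-\Sigma$.

By (10), $Kb$ lies in the kernel of $F$. Also $b=\Sigma Kb=\sum_js_j^2a_j$, so $Kb=\sum_js_j^2\ell_j$. Lemma 2 yields
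$$0=\ell_i^\top(\tilde\Sigma-\Sigma)\ell_j=a_i^\top K(\tilde a_j-a_j)\qquad\text{for all }i,j.$$
Since $\tilde a_j-a_j$ lies in the span of the $a_i$ and $K$ is positive definite, $\tilde a_j=a_j$. Then (10) gives $\tilde Ka_j=Ka_j$. ∎

### A.3 Recoverability Proofs

**Proof of Theorem 1.** Suppose $\tilde\Pi=\Pi$ and the columns match. Give $\tilde M$ the correspondingly permuted and rescaled exposed sources of $M$, and positive densities for its concealed sources. By (2), $\tilde p_N=p_N$. Hence $\tilde p/p=\tilde p_C/p_C$ is a positive function of $v_R$.

Conversely, assume $N\ne\emptyset$, since otherwise there is nothing to prove. Indistinguishability and the almost everywhere positivity of $p$ imply
$$p_N(v)\,\tilde p_N(v')=p_N(v')\,\tilde p_N(v)\quad\text{for almost all }v,v'\text{ with }v_R=v'_R.\tag{11}$$
We use only (11).

In both models, replace the concealed variables by independent standard normal variables without parents, and keep the notation $B,p,\tilde p$. This leaves (2), $p_N$ and $\tilde p_N$ unchanged. By (11), $\tilde p=wp$ for a function $w\ge0$ of $v_R$.

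We apply Proposition 1. The $a_j$ and $\tilde a_j$ are the columns of $A$ and $\tilde A$, padded with zeros on $C$, and $G,\tilde G$ collect the concealed variables. The $a_j$ span $\mathbb R^N$. They are pairwise non-proportional for almost all $\Gamma$, because each hidden variable has at least two children.

It remains to find $b$. We have $K=B^\top\Omega^{-1}B$, where $\Omega$ is the covariance of $BV$ when the sources are replaced by their references. Let $c_j=Ba_j$ be the column of $[I,\Gamma]$ for source $j$. Its district is exposed, so it contains a node $k$ such that $k$ or an observed parent of $k$ lies outside $R$. Call that node $r$. Then
$$(Ka_j)_r=\sum_iB_{ir}(\Omega^{-1}c_j)_i.$$
This is affine in $\Lambda$, and $\pm(\Omega^{-1}c_j)_k$ is its constant term or one of its coefficients.

To see that this entry is not identically zero, take a path from $k$ to source $j$ that alternates between observed and hidden nodes, identifying each error with its node. Set the entries of $\Gamma$ on the path to one and all others to zero. Then $c_j$ is the unit vector of the last observed node on the path. The block of $\Omega$ on the path is tridiagonal with nonzero off-diagonal entries, so the corner entry of its inverse is nonzero.

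For almost all coefficients, each $Ka_j$ thus has a nonzero entry outside $R$. We can therefore choose $b$ with $b_R=0$ and all $b^\top Ka_j\ne0$. For $k\in C$, the column $B^{-1}e_k$ entering $G$ satisfies $b^\top KB^{-1}e_k=b_k=0$. Hence $Cov[G]Kb=0$.

Proposition 1 shows that the columns match, and that $K$ and $\tilde K$ agree in the rows indexed by $N$. Since $\Pi=-K_{NN}^{-1}K_{NC}$, also $\tilde\Pi=\Pi$. ∎

**Proof of Theorem 2.** *Necessity.* If condition 1 fails, some edge $i\to j$ on a directed path from $X$ to $Y$ enters a concealed node. Changing $\Lambda_{ji}$ changes only $p_C$, and so gives an indistinguishable model. It also changes $\tau$, because $\partial\tau/\partial\Lambda_{ji}=(B^{-1})_{Yj}(B^{-1})_{iX}$ is nonzero for almost all coefficients.

Suppose the hidden variable $U_u$ violates condition 2. Solve the equation of $X$ for $U_u$ and substitute into the equations of the other children of $U_u$. Treat $\varepsilon_X$ as the hidden variable and $\Gamma_{Xu}U_u$ as the error of $X$. Since $U_u$ mimics $X$, this is a model on the same graph with the same $p$. Its effect is
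$$\tau+\sum_{k\ne X}(B^{-1})_{Yk}\,\Gamma_{ku}/\Gamma_{Xu},\tag{12}$$
which differs from $\tau$ for almost all coefficients.

*Sufficiency.* Let $\tilde M$ satisfy (11). By condition 1, neither effect depends on the concealed equations, so we may give $\tilde M$ the concealed coefficients of $M$. Put $T=\tilde BB^{-1}$. This matrix is unit lower triangular. By the proof of Theorem 1, $T[I,\Gamma]$ equals $[I,\tilde\Gamma]$ up to permuting and rescaling columns.

Column $i$ of $T^{-1}$ is therefore either $e_i$ or $\Gamma_{\cdot u}/\Gamma_{iu}$, for a hidden node $u=u(i)$ whose first child is $i$. In the second case call $i$ *swapped*. The effect in $\tilde M$ is $(B^{-1}T^{-1})_{YX}$. It equals $\tau$ if $X$ is not swapped, and (12) with $u=u(X)$ otherwise. By condition 2, it suffices to show that $u(X)$ mimics $X$.

Form a matrix $W$ from the columns of $B$ and one column for each hidden node $u$. This column is $e_i$ if $u=u(i)$, and $\Gamma_{\cdot u}$ otherwise. Then $\tilde W=TW$ equals $[\tilde B,\tilde\Gamma]$ up to permuting and rescaling the hidden columns. Its rows satisfy
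$$\tilde W_k=W_k-\sum_{i<k,\ i\text{ swapped}}\frac{\Gamma_{k\,u(i)}}{\Gamma_{i\,u(i)}}\,\tilde W_i.$$
The parameters $\Gamma_{k\,u(i)}$ occur neither in $W_k$ nor in earlier rows of $\tilde W$. There are finitely many swap patterns. So for almost all coefficients no cancellation occurs, and the support of $\tilde W_k$ is the union of the supports of the terms on the right.

In particular, this support contains $k$ and all its parents, observed or hidden. The total number of nonzero entries of $[\tilde B,\tilde\Gamma]$ is at most $\sum_k(1+|\mathrm{pa}(k)|)$. Hence each support equals $\{k\}\cup\mathrm{pa}(k)$.

If $X$ is swapped and $k\ne X$ is a child of $u(X)$, the support of $\tilde W_k$ contains that of $\tilde W_X$. Thus $\{X\}\cup\mathrm{pa}(X)\subseteq\mathrm{pa}(k)$, as required. ∎

**Proof of Corollary 1.** Let $h_k$ be the orthonormal eigenfunctions of $-4\,d^2/dt^2+t^2$, whose eigenvalues are $4k+2$. Then $\mathcal F_c$ consists of the squares of the functions $\sum_ku_kh_k$ with
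$$\sum_ku_k^2=1,\qquad\sum_k(4k+2)u_k^2\le c.$$
So $\mathcal F_c$ is compact in $L^1$. Truncating the series and renormalizing preserves the constraints. Together with a small perturbation of $h_0$, this shows that Hermite densities of scale one are dense in $\mathcal F_c$ for $c>2$. The models covered by Theorem 2 are therefore dense in $\mathcal M_c$.

Models with almost everywhere positive source densities form a dense $G_\delta$ set. Indeed, vanishing on a subset of $[-k,k]$ of measure at least $1/k$ is a closed condition in $L^1$ that no Hermite density satisfies. The negative claim now follows from the necessity proof, whose exceptional coefficients form a closed nowhere dense set.

Suppose both conditions hold. Let $\mathcal B_k$ be the set of $M\in\mathcal M_c$ that satisfy (11) with some $\tilde M\in\mathcal M_k$ whose coefficients are bounded by $k$ and whose effect differs from $\tau$ by at least $1/k$.

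These competitors range over a compact set. The density $p_N(v)\prod_{i\in C}\phi(v_i)$ depends continuously on the model in $L^1$, and (11) survives almost everywhere convergence along subsequences. Hence $\mathcal B_k$ is closed. By the sufficiency proof it misses a dense set, so it is nowhere dense. The effect is s-recoverable at every model with almost everywhere positive source densities outside $\bigcup_k\mathcal B_k$. ∎

**Proof of Corollary 2.** If $C=\emptyset$, the $a_j$ span $\mathbb R^d$, so Proposition 1 gives $\tilde K=K$ and $w\propto e^{t^\top v}$. Since $w$ depends only on $v_R$, the vector $t$ is supported on $R$. The cumulant generating function of $V_R$ is finite and strictly convex. Equal means therefore force $t=0$ and $\tilde p=p$. The last claim follows from (1) and Theorem 2. ∎

For the remark on hard thresholds, equality of the selected laws gives (11) on the set where $\pi(v_R)>0$. This set has positive measure, so analyticity extends (11) to the whole space. The sufficiency proof uses nothing else about the selected laws.

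### A.4 Proof of Theorem 3

The vectors $(1,\int\chi_l\nabla_{z^-}m)$, $l\ge1$, have full span. Otherwise the density of the span of the $\chi_l$ would contradict part 4 of Assumption 2. So the first $k$ of them have full span for large $k$. By (3), the second step returns $\tau$ when applied to $m$, and near these inputs it is a smooth function of them.

After integration by parts, each input has the form $\ell(f)=\int f\psi$ with $\psi$ bounded and supported in $\mathcal Q$. It suffices to show that $E[\ell(\hat m-m)^2]=O(1/n)$.

The space $H^s(\mathcal Q)$ has a bounded reproducing kernel. Let $k_i$ represent evaluation at $(X_i,Z_i)$, with $k_i=0$ outside $\mathcal Q$. Put $G=\sum_ik_i\otimes k_i$, and let $r_i=Y_i-m(X_i,Z_i)$. Then
$$\hat m-m=(G+I)^{-1}\Big(\sum_ir_ik_i-m\Big).$$
Given the covariates, the squared bias plus the variance of $\ell(\hat m)$ is at most a constant times
$$\langle\ell,(G+I)^{-1}\ell\rangle=\min_{\omega\in\mathbb R^n}\Big\{\big\|\ell-\sum_i\omega_ik_i\big\|^2+\sum_i\omega_i^2\Big\}.$$
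Take $\omega_i=(\psi/q)(X_i,Z_i)/n$, where $q$ is the selected density of $(X,Z)$. Then $\sum_i\omega_ik_i$ is an average of bounded independent terms with mean $\ell$. Both terms in the braces have expectation $O(1/n)$.

In the loan graph, parts 1 and 2 follow from the structural equations. Write $\eta=(\eta_+,\eta_-)=(Z^+,Z^--\gamma X)$. Then $m$ is a linear function plus a nonzero multiple of $E[U\mid\eta]$.

Let $\zeta=(U,\varepsilon_{Z^+},\varepsilon_{Z^-})$. Let $E_0$ denote expectation under the references of these sources, and let $r=\prod_jr_j(\zeta_j)$ be the polynomial density ratio, with $n_j=\deg r_j$. Gaussian integration by parts gives
$$E[U\mid\eta]-E_0[U\mid\eta]=\sum_{j=1}^3Cov_0[U,\zeta_j\mid\eta]\;\frac{E_0[\partial_jr\mid\eta]}{E_0[r\mid\eta]}.$$
The three covariances are nonzero constants, and the denominator is a positive polynomial. So $m$ is smooth, the conditional variance of $Y$ is continuous, and part 3 holds on a suitable box.

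The right side is a rational function. Its leading homogeneous part is $\sum_jn_jCov_0[U,\zeta_j\mid\eta]/\ell_j$, where $\ell_j$ is the linear part of $E_0[\zeta_j\mid\eta]$. The three forms $\ell_j$ are pairwise non-proportional, so this sum depends on $\eta_-$. The $\eta_-$-derivative of the right side is thus a nonzero rational function of degree $-2$, which is not constant on any box. Since $E_0[U\mid\eta]$ is affine, part 4 follows. ∎
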